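# How Many Numbers Must a Non-Profit Utility Broadcast to Balance Its Budget?

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-profit utility can make selfish customers consume efficiently by broadcasting the total demand and adjusting their bills. Barreto, Mojica-Nava and Quijano showed that their scheme of this kind cannot balance the budget. We ask how many numbers the utility would have to broadcast instead. Each number is an *aggregate*, that is, a sum of continuous, possibly user-specific, functions of the individual demands. The cost is differentiable and strictly convex, and we measure the worst imbalance over a bounded range of total demand.

With three or more users, one aggregate always leaves an imbalance bounded away from zero. If participation is compulsory, two fixed aggregates suffice. They give exact balance whenever any efficient billing rule does, and for every cost they make the imbalance vanish as the population grows.

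Under individual rationality, $k$ aggregates allow a vanishing imbalance if and only if, inside that range, the cost is smooth and its derivatives of orders $2,\dots,k+1$ are linearly dependent. In large populations, a polynomial cost of degree $d$ then needs exactly $d$ aggregates. If the aggregates are chosen before the cost, the best imbalance of individually rational mechanisms in large populations has order $k^{1-2r}$ over costs with bounded second and $r$th derivatives ($r\ge2$).

## 1. Introduction

An electric cooperative is expected to collect what its service costs. Average cost pricing does this, but it leads strategic customers to an inefficient equilibrium. Barreto, Mojica-Nava and Quijano [1] restore efficiency with incentives that need very little communication: each bill depends only on the user's demand and on one broadcast number, the total demand. They also prove that no choice of their incentive function balances the budget.

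This impossibility is partly caused by the broadcast. For the quadratic costs simulated in [1], balance is possible if bills may depend on the whole demand profile [2]. However, publishing that profile would give up the privacy that motivates the scheme. In this work we determine how many aggregates are needed between these two extremes. The answer depends sharply on whether customers may refuse to participate.

### 1.1. Literature Review

The closest work is by Moulin [2], who characterizes the billing rules with efficient equilibria. He shows that, with $N$ users, they can be balanced exactly when the cost is a polynomial of degree less than $N$. He also bounds the imbalance of his residual rule for several classes of costs. Those bounds are relative to the efficient surplus, so they are not directly comparable with our absolute ones. The participation properties of that rule are studied further in [3].

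These rules may use the whole profile, as may the rebates in the redistribution literature [4, 5, 6]. Our individually rational mechanisms borrow the idea of Bailey [4] and Cavallo [5], who refund to each user a share of the revenue that would be raised in that user's absence.

The mechanism of Groves and Ledyard [7] balances quadratic taxes with two statistics of the other users' messages. Lower bounds on communication usually concern the messages that users send [8]. Vaccari [9] counts public announcements, but their purpose there is to verify reports. We are not aware of earlier work on the least number of aggregates needed for budget balance.

Our lower bounds use the Borsuk–Ulam theorem, as is customary for nonlinear widths [10]. Related bounds are known for functions computed from sums of features [11, 12]. They do not apply directly, because each bill also depends on the user's own demand, so the revenue need not be a function of the broadcast.

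We also use several known ideas:

- Polynomials are sums of ridge polynomials [13].
- Finite-dimensional spaces of translates consist of exponential polynomials [14].
- Sums of curves in independent directions have positive volume [15].
- A norm can be adapted to data through a fixed point equation, as in robust estimation of scatter [16].

### 1.2. Contributions

For efficient mechanisms with continuous additive aggregates, and a bounded range of total demand, we prove the following.

- We find the asymptotically optimal imbalance with one aggregate (Proposition 1). This quantifies the impossibility in [1] and extends it to user-specific rules.
- We show that, under compulsory participation, two linear aggregates achieve exact balance in every case allowed by Moulin's theorem, and a vanishing imbalance for every cost (Theorem 1).
- For every cost, we determine how many aggregates individually rational mechanisms need for a vanishing imbalance (Theorem 2). For polynomial costs and large populations, the same number gives exact balance (Corollary 1).
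- For aggregates that do not depend on the cost, we find the optimal order of the imbalance of individually rational mechanisms with smooth costs and large populations (Theorem 3).

The main technical step is Lemma 5. It shows that individual rationality prevents the utility from exploiting the users' knowledge of their own demands, however irregular the aggregates are.

### 1.3. Organization of the Paper

Section 2 describes the model and the broadcast. Section 3 states the results, first with compulsory and then with voluntary participation. Section 4 discusses their limits, and all proofs are in the Appendix.

## 2. Background

### 2.1. Notation

Demand profiles are bold, and $\|\cdot\|$ is the $L^1$-norm. We write $\mathbf q_{-i}$ for $\mathbf q$ with its $i$th entry **set to zero**. A profile defined on a subset of the users is extended by zeros. Derivatives are written $\dot f$, $\ddot f$ and $f^{(r)}$.

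### 2.2. Model of the Electricity System

There are $N\ge3$ users. User $i$ chooses a demand $q_i\ge0$, which is worth $v_i(q_i)$ to that user. The utility supplies $g=\|\mathbf q\|$ at cost $C(g)$, and $p(g)=C(g)/g$ is the average cost. We keep the hypotheses of [1] throughout.

**Assumption A.**

1. Each $v_i$ is twice differentiable, concave and non-decreasing, with $v_i(0)=0$.
2. The cost $C:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is differentiable and strictly convex, with $C(0)=0$.

In particular, $\dot C$ is continuous, non-negative and strictly increasing.

A *mechanism* specifies bills $o_i(\mathbf q)$, so user $i$ earns $v_i(q_i)-o_i(\mathbf q)$. It is *efficient* if, for all valuations, every maximizer of the customer surplus $\sum_iv_i(q_i)-C(\|\mathbf q\|)$ is a Nash equilibrium. It is *individually rational* if, for all valuations, no user earns a negative amount in an equilibrium. The following characterization is essentially due to Moulin [2].

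**Lemma 1.** *A mechanism is efficient if and only if*

$$o_i(\mathbf q)=C(\|\mathbf q\|)-C(\|\mathbf q_{-i}\|)-R_i(\mathbf q_{-i})\tag{1}$$

*for some rebate functions $R_i$. Its equilibria are then exactly the maximizers of the customer surplus. It is individually rational if and only if all $R_i$ are non-negative.*

The profit functions of [1] correspond to the rebates $R_i=t\,(h(t)-p(t))$, where $t=\|\mathbf q_{-i}\|$ and $h$ is the price estimate chosen by the utility.

Under (1), revenue minus cost equals

$$B(\mathbf q)=\Delta(\mathbf q)-\sum_iR_i(\mathbf q_{-i}),\qquad \Delta(\mathbf q)=\sum_i\big(C(g)-C(g-q_i)\big)-C(g).\tag{2}$$

We choose units so that the utility plans for a total demand of at most one, and put $\mathcal Q=\{\mathbf q\ge0:\|\mathbf q\|\le1\}$. Every profile is an equilibrium for some valuations. We therefore define the *imbalance* $\beta$ and the *total fee* $F$ by

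$$\beta=\sup_{\mathbf q\in\mathcal Q}|B(\mathbf q)|,\qquad F=\sup_{\mathbf q\in\mathcal Q}\sum_i\max\{0,-R_i(\mathbf q_{-i})\}.$$

A negative rebate is a charge that the user cannot avoid by consuming nothing. Individually rational mechanisms have $F=0$.

### 2.3. Model of the Broadcast

**Definition 1.** A mechanism *uses $k$ aggregates* if there are continuous maps $\phi_j:\mathbb R_{\ge0}\to\mathbb R^k$ with $\phi_j(0)=0$, and Borel functions $f_i$, such that

$$o_i(\mathbf q)=f_i\big(q_i,s(\mathbf q)\big),\qquad s(\mathbf q)=\sum_j\phi_j(q_j).$$

Each user still reports only a demand. By subtracting its own term from $s$, a user can compute the bill for any alternative demand. The scheme in [1] has $k=1$ and $\phi_j(x)=x$. Unless we say otherwise, $\phi_j$ and $f_i$ may depend on both $N$ and $C$.

## 3. Incentives with a Limited Broadcast

### 3.1. Compulsory Participation

We begin with a single aggregate. Let $\Delta_N=N\big(C(1)-C(1-1/N)\big)-C(1)$. These numbers are positive and increase to $\dot C(1)-C(1)$.

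**Proposition 1.** *Every efficient mechanism with one aggregate has $\beta\ge\frac{N-1}{2N}\Delta_N$. An efficient and individually rational mechanism with one aggregate attains $\beta=\Delta_N/2$.*

Thus, in a large population, the best imbalance is half of the profit that marginal cost pricing would earn at full capacity. A second aggregate removes it.

**Theorem 1.** *Let the utility broadcast $\sum_jq_j$ and $\sum_jjq_j$. For every polynomial $P$ of degree less than $N$, there is an efficient mechanism with these aggregates such that*

$$B(\mathbf q)=(N-1)\big(C(\|\mathbf q\|)-P(\|\mathbf q\|)\big)\quad\text{for all }\mathbf q\ge0.$$

*Consequently:*

1. *If some efficient mechanism is balanced at all profiles, then so is one with these two aggregates.*
2. *For every cost, there are efficient mechanisms with these two aggregates and $\beta\to0$ as $N\to\infty$.*

**Example 1.** Let $C(g)=g^2$. The number $z_i=\sum_j(j-i)q_j$ can be computed from the broadcast and does not depend on $q_i$. Charge $g^2$ to everyone, and then pay users 1, 2 and 3 the amounts $\frac{N-1}2z_1^2$, $-(N-1)z_2^2$ and $\frac{N-1}2z_3^2$. Since $z_1^2-2z_2^2+z_3^2=2g^2$, the budget balances. However, user 2 may receive a large bill without consuming anything.

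### 3.2. Voluntary Participation

The following quantity determines when such bills can be avoided.

**Definition 2.** The *order* $\kappa(C)$ is the least $k\ge1$ such that $C$ is infinitely differentiable on $(0,1)$ and $C^{(2)},\dots,C^{(k+1)}$ are linearly dependent there. If there is no such $k$, then $\kappa(C)=\infty$.

**Theorem 2.**

1. *If $\kappa(C)<\infty$, then for every $N$ there is an efficient and individually rational mechanism with $\kappa(C)$ aggregates such that $0\le B\le\frac1N\sup_{(0,1)}\ddot C$ on $\mathcal Q$. It treats all users alike.*
2. *If $k<\kappa(C)$, there are $c>0$ and $N_0$, depending only on $C$ and $k$, such that for $N\ge N_0$ every efficient mechanism with $k$ aggregates has $\beta>c$ or $F>cN$.*

Hence individually rational mechanisms can have a vanishing imbalance exactly when $k\ge\kappa(C)$. With fewer aggregates, a small imbalance requires total fees that grow at least linearly in $N$, although the cost of the whole system is at most $C(1)$.

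**Corollary 1.** *Let $C$ be a polynomial of degree $d$. For all sufficiently large $N$, the least number of aggregates of an efficient, individually rational and exactly balanced mechanism is $d$.*

**Example 2.** For the cost $g^2+g$ simulated in [1], the rebates

$$R_i=\frac1{N-2}\Big(\|\mathbf q_{-i}\|^2-\sum_{j\ne i}q_j^2\Big)$$

give all three properties with two aggregates. For a cubic cost and a large population, no pair of aggregates does so.

Table 1 compares the two kinds of participation.

**Table 1.** Least number of aggregates of efficient mechanisms.

| Cost | Goal | Compulsory | Voluntary |
|---|---|---|---|
| Polynomial of degree $d$ | Exact balance, large $N$ | 2 | $d$ |
| $e^g-1$ | $\beta\to0$ | 2 | 2 |
| $g^{3/2}$ | $\beta\to0$ | 2 | No fixed number |
| Any cost in Assumption A | $\beta\to0$ | 2 | $\kappa(C)$ |

### 3.3. Aggregates That Do Not Depend on the Cost

Costs change more often than metering protocols, so the utility may have to choose the aggregates first. For an integer $r\ge2$, let $\mathcal C_r$ be the set of costs in Assumption A that are $r$ times continuously differentiable on $[0,1]$, with $\ddot C\le1$ and $|C^{(r)}|\le1$ there.

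**Theorem 3.** *There are constants $c_r,c_r'>0$ such that the following holds for all $k\ge r$.*

1. *There is one continuous map $\phi:\mathbb R_{\ge0}\to\mathbb R^k$ such that, for every $N$ and every $C\in\mathcal C_r$, some efficient and individually rational mechanism with aggregates $\sum_j\phi(q_j)$ has $0\le B\le c_r'k^{1-2r}+1/N$ on $\mathcal Q$.*
2. *If $N\ge N_0(k,r)$, then for any choice of $k$ aggregates there is a cost $C\in\mathcal C_r$ for which every efficient and individually rational mechanism with those aggregates has $\beta>c_rk^{1-2r}$.*

For example, with bounded curvature ($r=2$) and a large population, guaranteeing imbalance $\varepsilon$ takes $\Theta(\varepsilon^{-1/3})$ aggregates.

## 4. Conclusions and Future Directions

One additional aggregate removes the imbalance found in [1], exactly or asymptotically, if customers can be made to pay unavoidable fees. If they cannot, the number of aggregates needed for a vanishing imbalance is the order of the cost function.

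Theorems 2 and 3 give lower bounds only for large populations, and we have not optimized the thresholds $N_0$. We also leave open whether a non-additive broadcast can do better, and whether aggregates tailored to the cost improve the rate in Theorem 3.

## 5. Appendix

### 5.1. Efficient Mechanisms

*Proof of Lemma 1.* A profile $\mathbf q$ maximizes the surplus when all valuations are linear with slope $\dot C(\|\mathbf q\|)$. Fix $\mathbf q_{-i}$, let $t=\|\mathbf q_{-i}\|$, and let $u(x)$ be the bill of user $i$ for demand $x$. Efficiency gives $u(y)-u(x)\ge\dot C(t+x)(y-x)$ for all $x,y\ge0$. Exchanging $x$ and $y$, we obtain

$$\dot C(t+x)\le\frac{u(y)-u(x)}{y-x}\le\dot C(t+y)\qquad(x<y).$$

Hence $\dot u(x)=\dot C(t+x)$, which is (1).

Conversely, under (1) the profit of user $i$ differs from the customer surplus by a term independent of $q_i$. A differentiable concave function on the orthant is maximal exactly where it is maximal in each coordinate. Thus equilibria and maximizers coincide.

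Finally, a user who consumes nothing earns $R_i(\mathbf q_{-i})$, so $R_i\ge0$ implies individual rationality. The condition is necessary because every profile with $q_i=0$ is an equilibrium for some valuations. ∎

The next lemma records what the broadcast must reveal.

**Lemma 2.** *In an efficient mechanism with aggregates $s$, we have $R_i(\mathbf q_{-i})=\rho_i(s(\mathbf q_{-i}))$ for Borel functions $\rho_i$. Moreover, if $s(\mathbf a)=s(\mathbf b)$ and $a_i=b_i=0$ for some $i$, then $\|\mathbf a\|=\|\mathbf b\|$.*

*Proof.* Take $\rho_i=-f_i(0,\cdot)$. For the second claim, user $i$ faces the same bills against $\mathbf a$ and $\mathbf b$, both for demand 0 and for demand 1. By (1), the strictly increasing function $t\mapsto C(t+1)-C(t)$ takes the same value at $\|\mathbf a\|$ and $\|\mathbf b\|$. ∎

### 5.2. One and Two Aggregates

*Proof of Proposition 1.* Fix users $j\ne l$. By Lemma 2, the intervals $\{\phi_j(x)+\phi_l(g-x):0\le x\le g\}$ are disjoint for different $g$. All but countably many are therefore points, and by continuity all are points. Hence

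$$\phi_j(x)+\phi_l(y)=\phi_j(x+y)=\phi_l(x+y).$$

It follows that $s$ depends only on the total demand, so $R_i$ depends only on $\|\mathbf q_{-i}\|$.

Let $\bar R$ be the average of these functions $R_i$, and let $t=1-1/N$. The zero profile gives $-N\bar R(0)\le\beta$. If only one user consumes, then $\Delta=0$. Averaging over the $N$ such profiles with total $t$ gives $\bar R(0)+(N-1)\bar R(t)\le\beta$. The profile $(1/N,\dots,1/N)$ now gives

$$\Delta_N\le\beta+N\bar R(t)\le\beta+\frac{N+1}{N-1}\beta=\frac{2N}{N-1}\beta.$$

For the upper bound, note that $\Delta(\mathbf 0)=0$ and

$$\frac{\partial\Delta}{\partial q_i}=\sum_{j\ne i}\big(\dot C(g)-\dot C(g-q_j)\big)\ge0.\tag{3}$$

On the face $g=1$, the function $\Delta$ is symmetric and concave. Its range on $\mathcal Q$ is therefore $[0,\Delta_N]$, and the constant rebate $\Delta_N/(2N)$ gives $\beta=\Delta_N/2$. ∎

*Proof of Theorem 1.* Let $z_i=\sum_jjq_j-ig$, which does not depend on $q_i$. The numbers $z_1,z_2,\dots$ decrease in steps of $g$. Taking the $m$th difference of the $m$th power gives, for $0\le m<N$,

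$$\sum_{i=1}^{m+1}(-1)^{i-1}\binom m{i-1}z_i^m=m!\,g^m.$$

Write $P(g)=\sum_{m<N}\alpha_mg^m$, and define

$$H_i=(N-1)(-1)^{i-1}\sum_{m=i-1}^{N-1}\frac{\alpha_m}{m!}\binom m{i-1}z_i^m,\qquad o_i=C(g)-H_i.$$

These bills have the form (1) and are functions of the two aggregates. Since $\sum_iH_i=(N-1)P(g)$, the formula for $B$ follows.

If an efficient mechanism is balanced at all profiles, then $C$ is a polynomial of degree less than $N$ [2], and we take $P=C$.

In general, let $\omega$ be the modulus of continuity of $\dot C$ on $[0,1]$. Jackson's theorem [17] gives a polynomial of degree at most $n$ within $O(\omega(1/n)/n)$ of $C$ on $[0,1]$. Taking $n=N-1$ yields $\beta=O(\omega(1/(N-1)))\to0$. ∎

### 5.3. Construction of Individually Rational Mechanisms

Both constructions estimate $\Delta$ from the broadcast and refund it as in [4, 5].

**Lemma 3.** *Let $\dot C$ be $L$-Lipschitz on $[0,1]$, and let the total demand be a coordinate of $s$. Suppose that a continuous function $\hat\Delta$ on $\mathcal Q$ is determined by $s$ and satisfies $|\hat\Delta-\Delta|\le\varepsilon$. Then some efficient and individually rational mechanism with aggregates $s$ has $0\le B\le2\varepsilon+L/N$ on $\mathcal Q$.*

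*Proof.* By compactness, $\hat\Delta$ is a continuous function of $s$ on $s(\mathcal Q)$. Put $R_i=\frac1N\max\{0,\hat\Delta(\mathbf q_{-i})-\varepsilon\}$ if $\mathbf q_{-i}\in\mathcal Q$, and $R_i=0$ otherwise. The bills (1) then satisfy Definition 1.

On $\mathcal Q$, (3) gives $\Delta\ge0$ and $0\le\Delta(\mathbf q)-\Delta(\mathbf q_{-i})\le Lq_i$. Therefore $0\le\Delta(\mathbf q)-NR_i\le2\varepsilon+Lq_i$. Averaging over $i$ proves the claim. ∎

*Proof of Theorem 2, part 1.* Let $k=\kappa(C)$. On $(0,1)$, the function $\ddot C$ solves a linear differential equation of order $k-1$ with constant coefficients. In particular, it is bounded. Let $u_1,\dots,u_{k-1}$ be a basis of the solutions on $\mathbb R$.

The solution space is invariant under translation, so $\ddot C(g-x)=\sum_l\alpha_l(g)u_l(-x)$ for suitable coefficients $\alpha_l(g)$. Define $U_l$ by $\ddot U_l(x)=u_l(-x)$ and $U_l(0)=\dot U_l(0)=0$. Integrating twice gives

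$$C(g)-C(g-x)=\dot C(g)x-\sum_l\alpha_l(g)U_l(x)\qquad(0\le x\le g\le1).$$

By (2), the aggregates with $\phi_j(x)=(x,U_1(x),\dots,U_{k-1}(x))$ determine $\Delta$ on $\mathcal Q$. Apply Lemma 3 with $\hat\Delta=\Delta$ and $\varepsilon=0$. ∎

*Proof of Theorem 3, part 1.* The aggregates will record the few large demands exactly and the small ones approximately.

Let $m=\lfloor k/r\rfloor$, and divide $[0,1/m]$ at the points $t_l=l^2/m^3$, $0\le l\le m$. The continuous piecewise polynomials of degree less than $r$ on this mesh that vanish at zero form a space of dimension $m(r-1)$. The coordinates of $\phi(x)$ are:

- the demand $x$;
- $\psi(\min\{x,1/m\})$, for $\psi$ in a basis of that space;
- $\max\{0,x-1/m\}^l$, for $1\le l\le m-1$.

These are $mr\le k$ coordinates, and any remaining ones are zero. A profile in $\mathcal Q$ has at most $m-1$ demands above $1/m$. By Newton's identities, the last group of aggregates determines the multiset of those demands.

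Extend $C$ to negative arguments by its Taylor polynomial of degree $r$ at zero, and let $G_g(x)=C(g)-C(g-x)$ for $g\in[0,1]$. On each cell, let $\hat G_g$ be the polynomial that interpolates $G_g$ at $r$ equally spaced points, including the endpoints. For $x>1/m$, let $\hat G_g(x)=G_g(x)$. Then

$$\hat\Delta(\mathbf q)=\sum_j\hat G_g(q_j)-C(g)$$

is continuous on $\mathcal Q$. It is determined by $s$: the first two groups of aggregates give $\sum_j\hat G_g(\min\{q_j,1/m\})$, and the large demands give the rest.

Let $\ell_l=(2l-1)/m^3\le2/m^2$ be the length of the $l$th cell. On the first cell, the interpolation error at $x$ is at most $x\ell_1^{r-1}\le xm^{1-2r}$. On any other cell, $\ell_l^2\le9t_{l-1}/m^3\le9x/m^3$, so the error is at most

$$\ell_l^r\le9\cdot2^{r-2}\,x\,m^{1-2r}.$$

Summing over users gives $|\hat\Delta-\Delta|\le2^{r+2}m^{1-2r}$. Since $m\ge k/(2r)$, Lemma 3 completes the proof. ∎

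### 5.4. Profiles with the Same Broadcast

If a few users change their demands without changing the broadcast, all other bills stay fixed. Only the rebates of those few users can then absorb the change in $\Delta$, as they do in Theorem 1. We show that, when fees are small, most users have rebates too small for this, once a suitable background demand is added.

The maps $\phi_j$ have no common scale or modulus of continuity. We therefore first construct a norm adapted to them. Volume in a zero-dimensional space means counting measure.

**Lemma 4.** *Consider finitely many continuous curves $\gamma_j:[0,\delta]\to\mathbb R^k$ with $\gamma_j(0)=0$. There is a subspace $V$, with a Euclidean norm and closed unit ball $\mathcal E\subset V$, such that:*

1. *All but at most $4k^2(k+1)$ curves lie in $\mathcal E$.*
2. *There is a set $J$ of $\dim V$ indices, and arcs $\gamma_j([0,t_j])\subset\mathcal E$ for $j\in J$, whose Minkowski sum has volume at least $\nu=(4k)^{-k/2}$ in this Euclidean space.*

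*Proof.* **Step (i): the subspace.** Start with $V=\mathbb R^k$. If a proper subspace of $V$ contains all but at most $4k^2$ of the remaining curves, discard those exceptions and replace $V$ by that subspace. This happens at most $k$ times. If $V=\{0\}$, take $J=\emptyset$.

Otherwise, identify $V$ with $\mathbb R^m$ and consider only the remaining curves. They span $V$ even after any $4k^2$ or fewer are removed. There are finitely many such removals, so there is $\lambda>0$ such that the symmetric convex hull of the curves left always contains the standard ball of radius $\sqrt{2\lambda}$.

**Step (ii): the norm.** For a positive definite matrix $\Gamma$, let $\mathcal E_\Gamma=\{v:v^\top\Gamma^{-1}v\le1\}$. Let $T_j(\Gamma)$ consist of all boundary points of $\mathcal E_\Gamma$ of the form $\gamma_j(t)$ with $\gamma_j([0,t])\subset\mathcal E_\Gamma$. Add the point $0$ to $T_j(\Gamma)$ if the whole curve lies in $\mathcal E_\Gamma$.

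The correspondence $T_j$ has nonempty values and a closed graph. Hence

$$\Gamma\mapsto\lambda I+\frac1{4k}\sum_j\operatorname{conv}\{vv^\top:v\in T_j(\Gamma)\}$$

has nonempty convex values and a closed graph. For large $\Lambda$, it maps the compact convex set $\{\lambda I\preceq\Gamma\preceq\Lambda I\}$ into itself. Kakutani's theorem gives a fixed point, that is,

$$4k(\Gamma-\lambda I)=\sum_j\sum_vw_{j,v}\,vv^\top.\tag{4}$$

Here $v$ runs over finitely many nonzero points of $T_j(\Gamma)$, and $w_{j,v}\ge0$. Also $\sum_vw_{j,v}\le1$, with equality if $\gamma_j$ leaves $\mathcal E_\Gamma$.

Multiplying (4) by $\Gamma^{-1}$ and taking traces shows that the total weight is at most $4k^2$. Thus at most $4k^2$ curves leave $\mathcal E=\mathcal E_\Gamma$, which proves part 1. By the choice of $\lambda$, it also follows that $\Gamma\succeq2\lambda I$.

**Step (iii): the arcs.** Let $\xi^\top\Gamma\xi=1$, so that $v\mapsto\xi^\top v$ has norm one in our Euclidean space. By (4),

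$$\sum_{j,v}w_{j,v}(\xi^\top v)^2=4k(1-\lambda\,\xi^\top\xi)\ge2k.$$

Each curve contributes at most one to this sum. After excluding fewer than $k$ curves, the others still contribute at least $k$. One of them therefore has a point $v\in T_j(\Gamma)$ with $(\xi^\top v)^2\ge1/(4k)$.

Apply this $m$ times, each time excluding the curves already used and choosing $\xi$ to vanish on the points already chosen. We obtain endpoints of arcs of $m$ distinct curves that span a parallelotope of volume at least $(4k)^{-m/2}\ge\nu$.

By [15, Theorem 4], if continua $K_1,\dots,K_m\subset\mathbb R^m$ contain the origin and linearly independent points $e_l\in K_l$, then $K_1+\dots+K_m$ has volume at least that of the parallelotope spanned by the $e_l$. This proves part 2. ∎

We can now remove the rebates from the problem.

**Lemma 5.** *Fix $C$, integers $k,n\ge1$, a number $\delta>0$ with $(n+k)\delta\le1$, and $\tau\in(0,1]$. There is a constant $A$, depending only on these data, with the following property.*

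*Every efficient mechanism with $k$ aggregates, $\beta\le\tau$ and $F<\infty$ has an exceptional set of at most $A(1+F)$ users. If $S$ consists of $n$ other users and $\mathbf a,\mathbf b\in[0,\delta]^S$ satisfy $s(\mathbf a)=s(\mathbf b)$, then $\|\mathbf a\|=\|\mathbf b\|$ and*

$$\Big|\sum_{j\in S}\big(C(g-a_j)-C(g-b_j)\big)\Big|\le3\tau\qquad\text{for all }g\in[(n+k)\delta,1].\tag{5}$$

*Proof.* Put $\theta=\tau/(4n)$ and $K=\dot C(1)+1+2F$, and fix an integer $M\ge4n\dot C(1)/\tau$. Since $\Delta\le\dot C(1)$ on $\mathcal Q$, (2) gives

$$\sum_i|R_i(\mathbf q_{-i})|\le K\qquad(\mathbf q\in\mathcal Q).\tag{6}$$

**Step (i): background demand.** Apply Lemma 4 to $\phi_1,\dots,\phi_{N-1}$ on $[0,\delta]$. Declare exceptional the user $N$, the users in $J$, and those whose curves leave $\mathcal E$.

Profiles in $\prod_{j\in J}[0,t_j]$ have total demand at most $k\delta\le1$. Divide $[0,k\delta]$ into $M$ equal intervals. By part 2 of Lemma 4, there are $u\in[0,k\delta]$ and a compact set $X$ of these profiles such that

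$$u-1/M\le\|\mathbf x\|\le u\quad(\mathbf x\in X),\qquad\operatorname{vol}s(X)\ge\nu/M.$$

**Step (ii): users with large rebates.** Let $\Omega$ be the compact set of broadcasts of profiles in $\mathcal Q$ with at most $n+k+1$ positive entries. Given $w\in\Omega$, choose one such profile. Every user $j$ who consumes nothing in it receives $\rho_j(w)$. By (6), at most $K'=n+k+1+K/\theta$ users have $|\rho_j(w)|>\theta$.

For each user $j$ and each $y\in\{0,1/M,\dots,1\}$, define the Borel set

$$Z_{j,y}=\big\{z\in(n+k)\mathcal E:\ z+\phi_N(y)\in\Omega,\ \ |\rho_j(z+\phi_N(y))|>\theta\big\}.$$

For fixed $y$, each point belongs to at most $K'$ of these sets. Hence

$$\sum_{j,y}\operatorname{vol}Z_{j,y}\le(M+1)K'(2n+2k)^k.$$

Declare $j$ exceptional also if $\operatorname{vol}Z_{j,y}\ge\nu/(2nM)$ for some $y$. The total number of exceptional users is at most $A(1+F)$, with $A$ independent of $N$ and of the mechanism.

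**Step (iii): comparison of two profiles.** Take $S,\mathbf a,\mathbf b,g$ as in the statement. Since $N\notin S$, Lemma 2 gives $\|\mathbf a\|=\|\mathbf b\|$. Since $\|\mathbf a\|+u\le g$, there is a grid point $y$ with

$$g-1/M\le\|\mathbf a\|+u+y\le g.$$

The $2n$ sets $Z_{j,y}-s(\mathbf a_{-j})$ and $Z_{j,y}-s(\mathbf b_{-j})$, for $j\in S$, have total volume less than $\nu/M$. Choose $\mathbf x\in X$ with $s(\mathbf x)$ outside all of them.

Let $\mathbf q$ assign $\mathbf a$ to $S$, $\mathbf x$ to $J$, and $y$ to user $N$. Define $\mathbf q'$ in the same way with $\mathbf b$. Both profiles lie in $\mathcal Q$. They have the same broadcast and the same total $g'\in[g-2/M,g]$.

For $j\in S$, the point $z=s(\mathbf a_{-j})+s(\mathbf x)$ lies in $(n+k)\mathcal E$, and $z+\phi_N(y)=s(\mathbf q_{-j})\in\Omega$. Since $z\notin Z_{j,y}$, we have $|R_j(\mathbf q_{-j})|\le\theta$. Likewise, $|R_j(\mathbf q'_{-j})|\le\theta$.

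Every user outside $S$ has the same demand and sees the same broadcast in both profiles, and so pays the same bill. Let $D(g)$ denote the sum in (5). By (1),

$$|D(g')|\le|B(\mathbf q)-B(\mathbf q')|+2n\theta\le2\tau+\tau/2.$$

Finally, $|\dot D|\le n\dot C(1)$ on $[\|\mathbf a\|,1]$, so $|D(g)-D(g')|\le\tau/2$. This proves (5). ∎

### 5.5. Lower Bounds

It remains to find profiles that have the same broadcast but violate Lemma 5. We use the Borsuk–Ulam theorem: a continuous map from a $k$-dimensional sphere to $\mathbb R^k$ takes the same value at some pair of antipodal points.

*Proof of Theorem 2, part 2.* **Step (i): independent translates.** For $0<\delta<1/(2k+1)$, let $I_\delta=((2k+1)\delta,1)$. Let $\mathcal U_\delta$ be the span of the functions $g\mapsto\dot C(g-x)-\dot C(g)$ on $I_\delta$, for $0<x<\delta$. We claim that $\dim\mathcal U_\delta\ge k$ for some $\delta$.

Suppose not. Each $\mathcal U_\delta$ is then finite-dimensional, and hence closed under limits of distributions. It contains the backward difference quotients of $\dot C$ of orders $1,\dots,k$ with small step. It therefore contains the distributional derivatives $C^{(2)},\dots,C^{(k+1)}$, which must be linearly dependent.

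A distribution that solves a nontrivial homogeneous linear differential equation with constant coefficients on an interval is analytic. Letting $\delta\to0$, we see that $C$ is analytic on $(0,1)$. The dependence then extends to all of $(0,1)$, which contradicts $k<\kappa(C)$.

Fix $\delta$ as in the claim. There are $g_1,\dots,g_k\in I_\delta$ for which the functions $x\mapsto\dot C(g_l-x)-\dot C(g_l)$ are independent on $(0,\delta)$. They tend to zero as $x\to0$. Hence the $k+1$ functions $1,\dot C(g_1-x),\dots,\dot C(g_k-x)$ are also independent.

**Step (ii): antipodal profiles.** By this independence, the continuously differentiable map

$$\Psi(\mathbf a)=\Big(\sum_ja_j,\ \sum_jC(g_1-a_j),\ \dots,\ \sum_jC(g_k-a_j)\Big)$$

has a nonsingular Jacobian at some $\mathbf x\in(0,\delta)^{k+1}$. It is injective on a small closed Euclidean ball around $\mathbf x$ inside this cube. By compactness, there is $\tau\in(0,1]$ such that the values of $\Psi$ at any two antipodal points of the boundary sphere differ by at least $4\tau$ in some coordinate. All these choices depend only on $C$ and $k$.

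Take $A\ge1$ from Lemma 5 with $n=k+1$. Let $c=\min\{\tau,1/(2A)\}$ and $N\ge2(A+k+1)$. If $\beta\le c$ and $F\le cN$, then at least $k+1$ users are not exceptional. Assign the coordinates of the ball to $k+1$ of them. The Borsuk–Ulam theorem gives antipodal profiles $\mathbf a,\mathbf b$ with $s(\mathbf a)=s(\mathbf b)$. By Lemma 5, every coordinate of $\Psi(\mathbf a)-\Psi(\mathbf b)$ is at most $3\tau$ in absolute value, a contradiction. ∎

*Proof of Corollary 1.* Since $\kappa(C)=d$, Theorem 2 gives the lower bound. For the upper bound we use the symmetric balanced rule for polynomial costs (see [2]).

Let $M_t(\mathbf q)$ be the sum of the terms in the expansion of $C(q_1+\dots+q_N)$ that involve exactly $t$ variables. Then $\sum_iM_t(\mathbf q_{-i})=(N-t)M_t(\mathbf q)$, and hence $\Delta=\sum_{t=2}^d(t-1)M_t$. For $N>d$, the rebates

$$R_i=\sum_{t=2}^d\frac{t-1}{N-t}M_t(\mathbf q_{-i})$$

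therefore balance the budget at all profiles. Each is a symmetric polynomial of degree at most $d$ in the other users' demands. It can thus be computed from $q_i$ and the first $d$ power sums of $\mathbf q$.

To check individual rationality, replace the coefficients of $C$ by their absolute values, and mark the resulting objects with $+$. The polynomial $\dot p$ is positive on $(0,\infty)$ by strict convexity. Comparing lowest and highest terms shows that $\dot p/\dot p^+\to1$ at both zero and infinity. Hence $\dot p\ge\alpha\dot p^+$ for some $\alpha>0$ that depends only on $C$. The identity

$$\Delta(\mathbf q)=\sum_j\|\mathbf q_{-j}\|\big(p(\|\mathbf q\|)-p(\|\mathbf q_{-j}\|)\big)$$

then gives $\Delta\ge\alpha\Delta^+$. Since $|M_t|\le M_t^+$,

$$NR_i\ge\Delta(\mathbf q_{-i})-\frac d{N-d}\Delta^+(\mathbf q_{-i})\ge0$$

whenever $N\ge d+d/\alpha$. ∎

*Proof of Theorem 3, part 2.* **Step (i): a finite family of costs.** Put $n=2k$, $\delta=1/(4k)$, $\eta=1/(16k^2)$, and $x_j=(2j-1)\eta$ for $1\le j\le n$. Fix a smooth function $\chi$ supported in $(-1,1)$ with $|\ddot\chi|\le1/4$, $|\chi^{(r)}|\le1/4$, and $\chi(t)=\alpha t$ on $[-1/2,1/2]$. Here $\alpha\in(0,1]$ depends only on $r$.

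For $\sigma\in\{-1,1\}^n$, let

$$C_\sigma(g)=\frac{g^2}4+\eta^r\sum_{j=1}^n\sigma_j\,\chi\Big(\frac{1-g-x_j}\eta\Big).$$

The terms of the sum have disjoint supports inside $(1-\delta,1)$. Thus $1/4\le\ddot C_\sigma\le3/4$ and $C_\sigma\in\mathcal C_r$.

Let $\tau=\alpha k\eta^r/4$. Suppose that every $C_\sigma$ has an efficient and individually rational mechanism with the given aggregates and $\beta\le\tau$. The union of their $2^n$ exceptional sets from Lemma 5 has size bounded in terms of $k$ and $r$. For large $N$, we can choose $n$ users outside it, whom we relabel $1,\dots,n$.

**Step (ii): antipodal profiles.** Let $P$ range over the unit sphere in the $(k+1)$-dimensional space of polynomials of degree at most $k$. At least $k$ of the numbers $P(1),\dots,P(2k)$ are nonzero. By compactness, the $k$th largest of their absolute values is at least some $\zeta>0$ independent of $P$.

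Let $u_j(P)$ be $P(j)/\zeta$ truncated to $[-1,1]$. The map $\mathbf u$ is continuous and odd, and $\sum_j|u_j(P)|\ge k$. The Borsuk–Ulam theorem gives $P$ for which the profiles

$$\mathbf a=\mathbf x+\tfrac\eta2\mathbf u(P),\qquad\mathbf b=\mathbf x-\tfrac\eta2\mathbf u(P)$$

have the same broadcast. Both lie in $[0,\delta]^n$, and

$$\sum_j\big(C_\sigma(1-a_j)-C_\sigma(1-b_j)\big)=D_0+\alpha\eta^r\sum_j\sigma_ju_j(P),$$

where $D_0$ does not depend on $\sigma$. For a suitable $\sigma$, the right side has absolute value at least $\alpha k\eta^r=4\tau$. This contradicts (5) at $g=1$.

Hence some $C_\sigma$ forces $\beta>\tau=c_rk^{1-2r}$, where $c_r=\alpha16^{-r}/4$. ∎
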